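# Hop Constrained Separation Is as Hard as Linear Programming: Sharp Hop Thresholds and a Near-Optimal Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the separation problem for the convex hulls of the $(s,t)$-paths, walks and chains with at most $k$ arcs, and for their common dominant. There is a sharp threshold, at $k=4$ for the path polytope and the dominant, and at $k=5$ for the walk and chain polytopes. Below it, one maximum flow computation suffices. From it on, feasibility of an arbitrary linear system reduces to separation with linear blow-up. The same holds for maximum flow along paths with at most four edges, even in simple undirected graphs with unit capacities.

Our main theorem lets the hop limit grow. For $5\le k\le\sqrt L$, every linear system with $L$ binary digits is encoded by one point on $O(L\log k/k)$ nodes. For the chain polytope and the dominant, and points with polynomially bounded denominator, this is optimal up to the factor $\log k$. The method also shows that, on $n$ nodes, integral descriptions of these two polyhedra need coefficients of size exactly $2^{\Theta(nk)}$, for all $k$ from the threshold up to $n/3$.

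## 1. Paths, walks, chains and their polyhedra

We work in the digraph $D=(N,A)$ of Stephan [18]. Its nodes are $s$, $t$ and the *inner nodes* $1,\dots,n$. Its arcs are all $(s,i)$, all $(i,t)$, and the set $A'$ of *inner arcs* $(i,j)$ with $i\ne j$.

A *chain* runs from $s$ to $t$ and may repeat nodes and arcs. A *walk* is a chain without repeated arcs, and a *path* is a chain without repeated nodes. The vector $\chi^C$ records how often the chain $C$ uses each arc.

Fix a hop limit $k\ge2$. Let $P_{\rm path}\subseteq P_{\rm walk}\subseteq P_{\rm chain}$ be the convex hulls of the vectors $\chi^C$ over the paths, walks and chains with at most $k$ arcs. Adding $\mathbb R^A_+$ to any of them gives the same dominant $P_{\rm dom}$. The six polyhedra of [18] thus reduce to four.

The *separation problem* for such a polyhedron $P$ receives a rational point $x$, given by its $m$ nonzero entries. It asks whether $x\in P$ and, if not, for a violated valid inequality. Our hardness results concern the membership question alone.

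A *$k$-bounded flow* in a capacitated graph assigns nonnegative weights to the $(s,t)$-paths with at most $k$ arcs, respecting the capacities. A point $x\ge0$ lies in $P_{\rm dom}$ exactly when the capacities $x$ admit a $k$-bounded flow of value 1.

**Definition 1.** For one of the three polytopes $P$, let $\Lambda_P(x)$ be the set of weightings $\lambda\ge0$ of its paths, walks or chains with $\sum_C\lambda_C=1$ and $\sum_C\lambda_C\chi^C=x$. For $P_{\rm dom}$, use chains and require $\sum_C\lambda_C\chi^C\le x$. The point $x$ *represents* a polytope $Q\subseteq\mathbb R^d$ *with factor* $\rho>0$ if there are chains $C_1,\dots,C_d$ such that
$$\lambda\mapsto\rho\,(\lambda_{C_1},\dots,\lambda_{C_d})$$
is a bijection from $\Lambda_P(x)$ onto $Q$.

In this case $x\in P$ if and only if $Q\neq\emptyset$, and a decomposition of $x$ displays a point of $Q$.

Consider an integral system $Bz=b$, $z\ge0$, given in sparse form and without zero rows or columns. Its *size* $L$ is the total number of binary digits of the nonzero entries of $(B,b)$. By Cramer's rule, all vertex coordinates are at most $2^L$. Hence
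$$Q(B,b):=\{z: Bz=b,\ 0\le z\le 2^L\}$$
is nonempty exactly when the system is feasible, and it is the whole solution set whenever that set is bounded. Running times count operations on words of logarithmic length.

## 2. Known facts

Complete linear descriptions are available for $P_{\rm path}$ with $k=3$ (Dahl and Gouveia [6]) and for $P_{\rm walk}$ with $k=4$ (Dahl, Foldnes and Gouveia [5]). Stephan [18] and Grötschel and Stephan [11] projected the Moore–Bellman–Ford formulation to classify the $0/1$-facets of $P_{\rm dom}$ and the $0/{\pm1}$-facets of $P_{\rm chain}$. The talk [18] closes with two problems: complete descriptions, and separation.

Maximum $k$-bounded flow can be solved by linear programming, and by ordinary maximum flow if $k\le3$ (Mahjoub and McCormick [15]). Baier et al. [2] gave instances whose maximum flows have denominators linear in the number of nodes. Approximation schemes are known [1, 12]. Altmanová, Kolman and Voborník [1] refuted a combinatorial exact algorithm proposed in 1981 and posed the problem of finding one.

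Several other problems are known to encode all linear programs:

- two-commodity flow (Itai [13], and in nearly linear time Ding, Kyng and Zhang [8]);
- $r\times c\times3$ transportation and bitransportation problems (De Loera and Onn [7]);
- many LP relaxations (Průša and Werner [16]).

These reductions spend at least one node or index on each nonzero entry of the linear program.

## 3. Our contribution

Put $k^*(P)=4$ for $P_{\rm path}$ and $P_{\rm dom}$, and $k^*(P)=5$ for $P_{\rm walk}$ and $P_{\rm chain}$.

**Theorem 2 (thresholds).** Let $P$ be one of the four polyhedra.

1. If $k<k^*(P)$, separation takes $O(m)$ arithmetic operations and at most one maximum flow computation in a network with $O(m)$ arcs.
2. Let $k\ge k^*(P)$ be fixed. From a system of size $L$ one can compute in $O(L)$ time a point that represents $Q(B,b)$. It has $O(L)$ nodes, $O(L)$ nonzero entries and a common denominator $O(L)$. Membership in $P$ is P-complete.

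For $P_{\rm chain}$ and $P_{\rm dom}$ with fixed $k$, membership is itself a linear system of linear size (Section 4). So from the threshold on, it is equivalent to linear feasibility.

**Theorem 3 (bounded flows).** From a system of size $L$ one can compute in $O(L)$ time an integer $F$ and a simple undirected graph with $O(L)$ edges of capacity 1, with the following properties. All nodes other than $s$ and $t$ have degree at most 5. No 4-bounded flow has value above $F$. The 4-bounded flows of value $F$ are mapped bijectively onto $Q(B,b)$ by reading off and scaling $d$ path weights.

Thus an exact algorithm of the kind sought in [1] would solve all linear programs, even if it only handled four hops and unit capacities.

The Moore–Bellman–Ford table has about $nk$ entries. Our main theorem says that, up to a logarithm, this many entries can be programmed freely.

**Theorem 4 (dense encoding).** Let $5\le k\le\sqrt L$. From a system of size $L$ one can compute in $O(L\log L)$ time a point on
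$$n=O\!\left(\frac{L\log k}{k}\right)$$
inner nodes that represents $Q(B,b)$ for all four polyhedra. It has $O(L\log k)$ nonzero entries and a common denominator $O(L\log k)$.

For $P_{\rm chain}$ and $P_{\rm dom}$ there are systems for which every representing point with common denominator $2^{o(L)}$ has $nk=\Omega(L)$.

For $k=\lfloor\sqrt L\rfloor$ the dimension $|A|$ is only $O(L\log^2L)$. So separation in the complete digraph contains linear programs almost as large as the dimension.

**Theorem 5 (coefficients).** There are constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$.

1. If $k^*(P)\le k\le n/3$, every integral linear description of $P$ contains a number of absolute value at least $2^{cnk}$. The polyhedra $P_{\rm chain}$ and $P_{\rm dom}$ have integral descriptions with all numbers at most $4^{nk}$ in absolute value.
2. If $4\le k\le n/3$, there are integral capacities on $A$ for which the maximum $k$-bounded flow is unique and has a denominator of at least $2^{cnk}$. For any integral capacities, some maximum $k$-bounded flow has a common denominator of at most $4^{nk}$.

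**Sources of the ideas.** Lemma 7 follows the normal forms of [7, 13, 16], and Lemma 9 is a bounded-degree variant of the construction in [7]. Polynomial-time hardness for $k\ge5$ already follows from [7] and our Lemma 8. Hop-counting paths at $s$ and $t$, as in that lemma, also appear in Kociumaka and Polak [14]. The main new tool is the folding of Sections 8 and 9. It combines Beneš routing [4] with quadratic potentials, which are in the spirit of Behrend [3] and of the additive sets of Fishburn et al. [10].

## 4. The DP-graph and its projection cone

The DP-graph has the nodes $s$, $t$ and $[i,\ell]$ for $1\le i\le n$ and $1\le\ell<k$. Its arcs are $s\to[i,1]$, $[i,\ell]\to[j,\ell+1]$ for $i\neq j$, and $[i,\ell]\to t$. Each of them is a copy of an arc of $D$. Its $(s,t)$-paths are the chains with at most $k$ arcs.

Hence $x\in P_{\rm chain}$ if and only if some $y\ge0$ satisfies the following equations:

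- *flow rows:* one unit leaves $s$, and flow is conserved at each $[i,\ell]$;
- *coupling rows:* the flows on the copies of each $a\in A$ add up to $x_a$.

For $P_{\rm dom}$, each coupling row gets a slack variable. Let $M$ be the matrix of either system.

**Lemma 6.** Let $P$ be $P_{\rm chain}$ or $P_{\rm dom}$.

1. $P$ has an integral description with all numbers at most $4^{nk}$ in absolute value.
2. If $x\in P$ and $Fx$ is integral, then $\Lambda_P(x)$ contains a point with a common denominator of at most $F4^{nk}$.
3. For integral capacities, some maximum $k$-bounded flow has a common denominator of at most $4^{nk}$.

*Proof.* There are at most $nk$ flow rows. Each column has at most two entries $\pm1$ in flow rows and at most one entry 1 in a coupling row.

Take a nonsingular square submatrix. For each of its coupling rows, choose one column meeting that row and subtract it from the other columns meeting it. Then expand along the coupling rows. What remains has order at most $nk$ and columns of $\ell_1$-norm at most 4. So all subdeterminants of $M$ are at most $4^{nk}$ in absolute value.

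By Cramer's rule, the projection cone $\{v:v^TM\ge0\}$ is generated by vectors whose entries are $0$, $\pm1$ or, up to sign, subdeterminants of $M$ (see [17]). Farkas' lemma gives (1).

For (2), decompose a basic solution into paths of the DP-graph. For (3), drop the row of $s$, maximize the flow leaving $s$, decompose a basic optimum, and shorten chains to paths. ∎

## 5. Separation below the thresholds

The polyhedra in this section are understood from [5, 6, 15]. We include the short arguments.

*Proof of Theorem 2(1).* For the polytopes, first check that $x$ is a nonnegative unit $(s,t)$-flow. For $k\le3$ the three polytopes coincide. If $k=2$, it remains to check $x(A')=0$. If $k=3$, it remains to check $x(\delta^+(i)\cap A')\le x_{si}$ for all $i$. These inequalities suffice: give the path $s,i,j,t$ the weight $x_{ij}$, and give $s,i,t$ the rest of $x_{si}$.

For $k=4$ we have $P_{\rm walk}=P_{\rm chain}$. We claim that $x$ belongs to it if and only if some $y$ with $0\le y\le x$ on $A'$ satisfies
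$$y(\delta^+(i))\le x_{si},\qquad (x-y)(\delta^-(i))\le x_{it}\qquad(1\le i\le n),$$
where the sums run over inner arcs.

For necessity, let $y_a$ be the weight of the chains whose first inner arc is $a$. For sufficiency, take three copies of the inner nodes. Send $y$ from the first copy to the second, and $x-y$ from the second to the third. Send the slacks of the two inequalities between consecutive copies of $i$. Conservation in the middle copy is conservation of $x$, so this flow decomposes into chains.

Finding $y$ is a bipartite flow problem. If it is infeasible, a minimum cut gives sets $I,J$ of inner nodes violating the valid inequality $x(I:J)\le x(s:I)+x(J:t)$.

For $P_{\rm dom}$ and $k=3$, check $x\ge0$. Form the arcs $s\to i'$, $i'\to j''$, $j''\to t$ and $i'\to i''$, with capacities $x_{si}$, $x_{ij}$, $x_{jt}$ and $\infty$. Then $x\in P_{\rm dom}$ if and only if the minimum cut is at least 1. A smaller cut is a violated inequality. For $k=2$, omit the arcs $i'\to j''$ with $i\ne j$. ∎

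## 6. Unit systems and colour systems

A *unit system* consists of variables $z_j\ge0$ and equations $\sum_{j\in E}z_j=1$ with $1\le|E|\le3$. Each variable occurs in at least one and at most three equations.

**Lemma 7.** Let $(B,b)$ have size $L$, and let $R\le2^L$ be a power of two. Let $U$ be the least power of two that is at least $R\sum|\beta|$, where $\beta$ runs over the entries of $(B,b)$. In $O(L)$ time one can construct a unit system with $O(L)$ equations whose solutions are mapped bijectively onto $\{Bz=b,\ 0\le z\le R\}$ by selecting $d$ coordinates and multiplying by $U$.

*Proof.* Note that $\sum|\beta|\le2^L$, so $\log_2U\le2L$. Replace $Bz=b$ by $Bz=bz_0$.

Introduce variables $z_{j,h}=2^hz_j$ through $z_{j,0}=z_j$ and $z_{j,h+1}=z_{j,h}+z_{j,h}$. For $j\ge1$, go up to the highest binary digit in column $j$. For $j=0$, go up to $h=\log_2U$. Write each row as an equality between two sums of such variables, and introduce a variable for each partial sum. Add the equations
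$$z_{0,\log_2U}=1,\qquad z_j+z_j'=z_{0,\log_2R}\quad(1\le j\le d).$$

We now have $O(L)$ equations of the forms $u+v=w$, $u=w$, $u=0$ and $u=1$. Their nonnegative solutions are the points of the given polytope divided by $U$, extended uniquely to the new variables. By the choice of $U$, all values lie in $[0,1]$.

Replace a variable $u$ with $r$ occurrences by $u_1,\bar u_1,\dots,u_r,\bar u_r$, linked by $u_h+\bar u_h=1$ and $\bar u_h+u_{h+1}=1$. Use the $h$-th pair for the $h$-th occurrence. The four forms become $u+v+\bar w=1$, $u+\bar w=1$, $\bar u=1$ and $u=1$. ∎

Except in one remark we take $R=2^L$. It therefore suffices to represent unit systems.

A *colour system* consists of a simple bipartite graph $H$, whose nodes are called *rows* and *columns*, a set of colours, capacities $\mu_f\ge0$ on the edges, and demands $b_v(\ell)\ge0$. Its solutions are the vectors $y\ge0$ with
$$\sum_\ell y_{f\ell}=\mu_f\quad\text{for all edges }f,\qquad \sum_{f\in\delta(v)}y_{f\ell}=b_v(\ell)\quad\text{for all }v,\ell .$$
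It is *balanced* if two conditions hold:

- $\mu(\delta(v))=\sum_\ell b_v(\ell)$ for every node $v$;
- for each colour $\ell$, the rows and the columns have the same total demand $F_\ell$.

**Lemma 8.** Take a balanced colour system with at most $k-2$ colours and integral data, and put $F=\sum_f\mu_f>0$. There is a point $x$ on $|V(H)|+2(k-3)$ inner nodes, with $Fx$ integral, that represents the solution set with factor $F$ for all four polyhedra.

*Proof.* After adding unused colours, the colours are $0,\dots,k-3$. Take paths $s=s_0,\dots,s_{k-3}$ and $t_0,\dots,t_{k-3}=t$. For rows $u$ and columns $v$, put
$$w(s_\ell,u)=b_u(\ell),\qquad w(u,v)=\mu_{uv},\qquad w(v,t_\ell)=b_v(\ell),$$
$$w(s_{\ell-1},s_\ell)=\sum_{\ell'\ge\ell}F_{\ell'},\qquad w(t_\ell,t_{\ell+1})=\sum_{\ell'\le\ell}F_{\ell'}.$$
All other arcs have weight 0. Let $x=w/F$.

The support of $x$ is acyclic. Each chain in it is a path that leaves the first path at some $s_\ell$, uses one edge of $H$, and enters the second path at some $t_{\ell'}$. It has $k+\ell-\ell'$ arcs, so the hop limit means $\ell\le\ell'$.

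Let $\lambda\in\Lambda_{P_{\rm dom}}(x)$. Each of the three arc families in the first display has total $x$-weight 1 and is met once by every chain. So all these arcs are saturated. The $\lambda$-averages of $\ell$ and of $\ell'$ therefore both equal $\sum_\ell\ell F_\ell/F$. Hence only paths with $\ell=\ell'$ have positive weight.

Let $y_{f\ell}$ be $F$ times the weight of the path through $s_\ell$, $f$ and $t_\ell$. Then $y$ solves the colour system. Conversely, a solution $y$ defines path weights with $\sum_C\lambda_C\chi^C=x$. So the four sets $\Lambda_P(x)$ agree and correspond to the solutions. ∎

Let $S$ be a set of colours and $0\le\mu\le|S|$. An *$(S,\mu)$-link* from a row $u$ to a column $v$ is a path $u,v',u',v$ through a new column $v'$ and a new row $u'$. The new nodes have demand 1 for the colours in $S$ and demand 0 otherwise. The three capacities are $\mu$, $|S|-\mu$ and $\mu$.

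The equations of the link say exactly that its first and last edges carry the same vector $\xi\in[0,1]^S$ with sum $\mu$, and that its middle edge carries $\mathbf 1-\xi$. We say that the link *carries* $\xi$.

**Lemma 9.** A unit system can be turned in linear time into a balanced colour system with colours $0,1,2$ whose solutions correspond bijectively to its own, each variable being a coordinate $y_{f1}$. The graph has maximum degree 3, all capacities are 1, and the demands for the colours 1 and 2 lie in $\{0,1\}$.

*Proof.* For each equation $E$, create a row $r_E$ and a column $c_E$. Both have the demands $|E|-1,\,1,\,0$ for the colours $0,1,2$.

Index the occurrences of each variable cyclically by $h$. For the occurrence $h$ in the equation $E$, create a row $u_h$ and a column $v_h$ with all demands 1. Add

- the edges $u_hc_E$ and $r_Ev_h$, of capacity 1;
- a $(\{1,2\},1)$-link from $u_h$ to $v_h$;
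- a $(\{0,2\},1)$-link from $u_{h+1}$ to $v_h$.

This system is balanced.

Let $\zeta_h$ be the amount of colour 1 on $u_hc_E$. The rest of this edge has colour 0. The demands at $u_h$ force its $\{1,2\}$-link to carry $1-\zeta_h$ of colour 1 and $\zeta_h$ of colour 2. They then force its $\{0,2\}$-link to carry $1-\zeta_h$ of colour 2 and $\zeta_h$ of colour 0.

At $v_h$, colour 1 forces $r_Ev_h$ to carry $\zeta_h$ of colour 1, and colour 2 gives $\zeta_{h+1}=\zeta_h$. The demands at $c_E$ and $r_E$ are the equation $E$. Conversely, for a solution of the unit system these values meet all demands. ∎

## 7. Separation from the thresholds on

**Proposition 10.** Let $k\ge k^*(P)$ be fixed. The solution set of a unit system with $\nu$ equations is represented, with an integer factor $F=O(\nu)$, by a point $x$ with $O(\nu)$ nodes and nonzero entries such that $Fx$ is integral. The point can be computed in linear time.

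*Proof.* For $k\ge5$, combine Lemmas 9 and 8. Two cases remain.

**The dominant for $k=4$.** Take $H$ from Lemma 9 and extend it to a simple undirected graph $G$ with unit capacities:

- for each row $u$ with $b_u(1)=1$, add the edge $su$;
- for each row $u$ with $b_u(2)=1$, add a path $s,u^*,u$;
- for each column $v$ with $b_v(1)=1$, add a path $v,v^*,t$;
- for each column $v$ with $b_v(2)=1$, add the edge $vt$.

An $(s,t)$-path uses an odd number of edges of $H$ and at least two other edges. If it has at most four edges, it therefore has one of the forms
$$s,u,v,v^*,t;\qquad s,u^*,u,v,t;\qquad s,u,v,t.$$

Let $Y_1,Y_2,Y_3$ be the total weights of the three forms in a 4-bounded flow, and put $F=F_1+F_2$. The edges $su$ give $Y_1+Y_3\le F_1$, and the edges $vt$ give $Y_2+Y_3\le F_2$. Hence
$$Y_1+Y_2+Y_3\le F-Y_3.\tag{1}$$
The value is $F$ exactly when $Y_3=0$, $Y_1=F_1$ and $Y_2=F_2$. In that case all edges outside $H$ are saturated.

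Let $y_{f1}$ and $y_{f2}$ be the weights of the paths of the first and second form through $f$, and put $y_{f0}=1-y_{f1}-y_{f2}\ge0$. Saturation gives the demands for the colours 1 and 2. Balance then gives the demands for colour 0. Conversely, every solution of the colour system yields a flow of value $F$.

Finally, orient $G$ from $s$ towards $t$ and let $x$ equal $1/F$ on its arcs.

**The path polytope for $k=4$.** List every equation twice, so that each variable occurs at least twice. For each listed equation $E$, create nodes $E_1,\dots,E_4$. Index the occurrences of each variable cyclically. For the occurrence $h$ in $E$, create nodes $i_h$ and $j_h$. Define weights $w$ as follows.

| Weight | Arcs |
|---|---|
| $1$ | $(i_h,j_h),\ (j_h,i_h),\ (j_h,j_{h+1}),\ (E_2,i_h),\ (i_h,E_3),\ (E_3,E_4)$ |
| $1$ | $(s,i_h),\ (s,j_h),\ (s,E_2),\ (i_h,t),\ (j_h,t),\ (E_4,t)$ |
| $\lvert E\rvert-1$ | $(E_1,E_2),\ (s,E_1),\ (E_3,t)$ |

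Let $F$ be three times the number of occurrences, and let $x=w/F$. Then $x(A)=4$. So in any $\lambda\in\Lambda_{P_{\rm path}}(x)$, each path of positive weight has exactly two inner arcs.

Let $y_a$ be $F$ times the weight of the paths whose first inner arc is $a$. The amount for which $a$ is the second inner arc is $w_a-y_a$. Summing over inner arcs, every inner node $v$ satisfies
$$y(\delta^+(v))=w(s,v),\qquad (w-y)(\delta^-(v))=w(v,t).\tag{2}$$

A path that begins $s,j_h,i_h$ cannot return to $j_h$, so it continues to $E_3$. With (2) this gives
$$y(j_h,i_h)\le1-y(i_h,E_3)=y(i_h,j_h).$$
Likewise, a path that begins $s,i_h,j_h$ continues to $j_{h+1}$, so
$$y(i_h,j_h)\le1-y(j_h,j_{h+1})=y(j_h,i_h).$$

Both inequalities are therefore tight. Write $1-\zeta_h$ for the common value. By (2), $y$ equals $\zeta_h$ on $(E_2,i_h)$, $(i_h,E_3)$, $(j_{h-1},j_h)$ and $(j_h,j_{h+1})$. Thus $\zeta_h$ is the same for all occurrences of a variable. Condition (2) at $E_2$ is the equation $E$.

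Tightness also rules out the inner sequences $E_2,i_h,E_3$ and $j_{h-1},j_h,j_{h+1}$. The remaining values of $F\lambda$ are then forced:

- $\zeta_h$ on the inner sequences $(E_2,i_h,j_h)$, $(j_{h-1},j_h,i_h)$ and $(i_h,E_3,E_4)$;
- $1-\zeta_h$ on $(j_h,i_h,E_3)$, $(i_h,j_h,j_{h+1})$ and $(E_1,E_2,i_h)$.

Conversely, for a solution of the unit system these paths add up to $w$. ∎

*Proof of Theorems 2(2) and 3.* Apply Lemma 7 and Proposition 10. The graph $G$ proves Theorem 3.

All steps are local replacements that can be carried out in logarithmic space, and linear feasibility is P-hard [9]. For fixed $k$, membership is a linear system of polynomial size, so it lies in P. ∎

**Remark (accuracy).** The reduction to 4-bounded flow is stable. Suppose that a flow in $G$ has value at least $F-\varepsilon$. By (1), $Y_3\le\varepsilon$, so every demand is met up to $2\varepsilon$.

Lemma 9 derives each unit equation from boundedly many demands, so these equations hold up to $O(\varepsilon)$. Passing through the copies in Lemma 7 costs a factor $O(L)$. The doubling and summation steps cost a factor $O(U)$, and the final scaling costs another factor $U$.

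We obtain $z\ge0$ with $\|Bz-b\|_\infty=O(LU^2\varepsilon)$. The loss is polynomial if $R$ and the entries of $(B,b)$ are polynomially bounded.

## 8. Folding

We now let one node do many jobs, each at a different hop count.

A *signal graph* $\Gamma$ is a simple graph in which all degrees lie between 1 and 3, and each vertex is an *equality vertex* or a *sum vertex*. A solution assigns values $z_e\in[0,1]$ to the edges. The values agree at each equality vertex and add up to 1 at each sum vertex.

The incidence graph of a unit system is a signal graph with the same solutions. Subdividing edges by equality vertices does not change the solutions.

**Definition 11.** A *drawing* of $\Gamma$ with $\kappa$ positions assigns a position $p(e)\in\{0,\dots,\kappa-1\}$ to each edge, and two real functions $\alpha_X,\beta_X$ of the position to each vertex $X$. Write $\Pi(X)$ for the set of positions of the edges at $X$. We require:

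- **(D1)** $\alpha_X+\beta_X$ is nonnegative and vanishes exactly on $\Pi(X)$.
- **(D2)** For each edge $e=XY$, both $\alpha_X+\beta_Y$ and $\alpha_Y+\beta_X$ have the unique minimizer $p(e)$.

An *$\alpha$-class* is a set of vertices whose functions $\alpha_X$ differ only by constants and whose sets $\Pi(X)$ are pairwise disjoint. A *$\beta$-class* is defined in the same way. The drawing has *width* $\omega$ if the vertices can be partitioned into at most $\omega$ $\alpha$-classes, and also into at most $\omega$ $\beta$-classes.

**Lemma 12 (folding).** Suppose $\Gamma$ has a drawing with $\kappa$ positions and width $\omega$. Then there is a balanced colour system with $10\kappa$ colours, at most $14\omega$ nodes, $O(|V(\Gamma)|)$ edges and data in $\{0,1,2\}$ whose solutions correspond bijectively to those of $\Gamma$. Each $z_e$ is one of its coordinates. Given the positions and the two partitions, the system can be built in linear time.

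*Proof.* **Step 1: the unfolded system.** Greedily give the edges of $\Gamma$ five *shades*, so that adjacent edges differ. A colour is a triple of a position, a shade and a sign. Each edge $e$ thus has two colours $e^+$ and $e^-$.

For each vertex $X$, with edges $e_1,\dots,e_r$, create a row $u_X$ and a column $v_X$. Both have demand 1 for the $2r$ colours $e_h^\pm$ and demand 0 otherwise. Add the following links.

- *Outer links.* For each edge $e=XY$, add one $(\{e^+,e^-\},1)$-link from $u_X$ to $v_Y$ and one from $u_Y$ to $v_X$.
- *Inner links at an equality vertex.* Add an $(\{e_h^-,e_{h+1}^+\},1)$-link from $u_X$ to $v_X$ for each $h$ modulo $r$.
- *Inner links at a sum vertex.* Add an $(\{e_1^-,\dots,e_r^-\},1)$-link and an $(\{e_1^+,\dots,e_r^+\},r-1)$-link from $u_X$ to $v_X$.

The system is balanced. The colour sets of the inner links at $X$ partition the colours $e_h^\pm$.

Let $z_e$ be the amount of $e^-$ carried by the inner links at $X$. The demands at $u_X$ and $v_X$ force both outer links of $e$ to carry $1-z_e$ of $e^-$, and hence $z_e$ of $e^+$. So the inner links carry $1-z_e$ of $e^+$, and both ends of $e$ define the same value $z_e$.

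The capacities of the inner links now say $z_{e_h}=z_{e_{h+1}}$ at an equality vertex, and $\sum_hz_{e_h}=1$ at a sum vertex. Thus the solutions correspond bijectively to those of $\Gamma$.

**Step 2: potentials.** The nodes $u_X$ and $v_X$ are *owned* by $X$. In a link from $u_X$ to $v_Y$, where possibly $X=Y$, the new row is owned by $X$ and the new column by $Y$. Each vertex owns at most seven rows and seven columns.

Give a row owned by $X$ the potential $\varphi=\alpha_X$, and a column owned by $X$ the potential $\varphi=\beta_X$. Evaluate potentials on colours through their positions. For an edge $f=uv$ of $H$, let $m_f$ be the minimum of $\varphi_u+\varphi_v$, and let $T(f)$ be the set of minimizing positions.

On an inner link at $X$, (D1) gives $T(f)=\Pi(X)$ and $m_f=0$. On an outer link of $e$, (D2) gives $T(f)=\{p(e)\}$. In both cases,
$$T(f)\subseteq\Pi(X)\quad\text{whenever $X$ owns an end of }f.\tag{3}$$

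The minima on the two outer links of $e=XY$ add up to $(\alpha_X+\beta_X+\alpha_Y+\beta_Y)(p(e))=0$. Moreover, the rows and columns owned by $X$ pair up with identical demands, all at positions in $\Pi(X)$. Consequently
$$\sum_f\mu_fm_f=\sum_{v,\ell}b_v(\ell)\varphi_v(\ell),\tag{4}$$
since both sides are zero.

Adding a constant to one $\varphi_v$ changes both sides of (4) equally, by balance, and changes no set $T(f)$. So we may assume that rows whose owners lie in the same $\alpha$-class have equal potentials, and likewise for columns and $\beta$-classes.

**Step 3: the fold.** Number the rows owned by each vertex with numbers from 1 to 7, and likewise the columns. Merge all rows that have the same number and whose owners lie in the same $\alpha$-class. Do the same with the columns and the $\beta$-classes. Keep all edges, and add up the demands of merged nodes. The result is balanced and has at most $14\omega$ nodes.

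No parallel edges arise. Two such edges would have the same set $T(f)$. By (3) and the disjointness within classes, their ends would have the same owners, so they would have coincided before merging.

Every solution of the unfolded system solves the folded one. Conversely, let $y$ solve the folded system. Potentials are constant on merged nodes, so (4) gives
$$\sum_{f=uv}\ \sum_\ell y_{f\ell}\,\bigl(\varphi_u(\ell)+\varphi_v(\ell)-m_f\bigr)=0 .$$
Every term is nonnegative. Hence $y_{f\ell}>0$ only if the position of $\ell$ lies in $T(f)$.

Fix a merged node and a colour $\ell$. At most one constituent $v$ has the position of $\ell$ in the set $\Pi$ of its owner. Only $v$ can have a demand for $\ell$. By (3), only the edges at $v$ can carry $\ell$. So the merged equation is the equation of $v$, and the equations of the other constituents read $0=0$. Thus $y$ solves the unfolded system. ∎

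## 9. Drawings of small width

Let $\kappa=2^q$ with $q\ge1$. Write $p_i$ for bit $i$ of a position $p$, and put $p^{(i)}=p-2^ip_i$.

A *state* is a pair $(a,c)\in\{0,\dots,\kappa-1\}^2$. A *move of index $i$* leads from $(a,c)$ to $(a',c')$. It flips bit $i$ of $c$, and may also flip bit $i$ of $a$. Thus $a'-a=\epsilon(c'-c)$ with $\epsilon\in\{-1,0,1\}$, and
$$a-\epsilon c=a'-\epsilon c',\qquad c^{(i)}=c'^{(i)}.\tag{5}$$
Any single bit of a state can be flipped by one or two moves of the same index.

A *routing* of a signal graph assigns a state to each vertex. To each edge it assigns a sequence of moves, possibly empty, that connects the states of its ends.

**Lemma 13.** Suppose that in a routing each state holds at most $g$ vertices, and is the start or end of at most $h$ moves of each index. Insert three equality vertices into each edge for each of its moves. The resulting signal graph has a drawing with $\kappa$ positions and width $O(g\kappa+hq\kappa)$.

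The width is $O((g+h)\kappa)$ if, for every $i$, the states involved in moves of index $i$ fall into $O(1)$ residue classes modulo $2^i$.

*Proof.* For a move from $(a,c)$ to $(a',c')$, call the new vertices $R,J,R'$, in this order. Give $R$ the state $(a,c)$ and $R'$ the state $(a',c')$.

Every vertex other than the vertices $J$ now has a state, and adjacent vertices with states have the same state. Give each edge the position that is the second coordinate of this state. So $\Pi(J)=\{c,c'\}$, and every other set $\Pi(X)$ has one element.

Define $\alpha=\Phi+\Theta$ and $\beta=\Phi-\Theta$ by the following table.

| Vertex | $\Phi(p)$ | $\Theta(p)$ |
|---|---|---|
| original, with state $(a,c)$ | $2(p-c)^2$ | $2ap$ |
| $R$ or $R'$, with index $i$ and state $(a,c)$ | $2(p-c)^2+2\kappa^2\lvert p_i-c_i\rvert$ | $2ap$ |
| $J$, with index $i$ | $(p^{(i)}-c^{(i)})^2$ | $\epsilon p^2+2(a-\epsilon c)\,p^{(i)}$ |

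By (5), the last line is the same for both ends of the move. Condition (D1) is immediate.

For (D2), consider an edge $XY$. The two sums are $\Phi_X+\Phi_Y\pm(\Theta_X-\Theta_Y)$. If both ends have a state, then $\Theta_X=\Theta_Y$ and (D2) is clear. For the edge $RJ$, put $\Delta=\Theta_J-\Theta_R$. Then
$$\Delta(p)=\epsilon(p-c)^2-\epsilon c^2-2^{i+1}(a-\epsilon c)\,p_i .$$
Since $2^{i+1}\le\kappa$ and $|a-\epsilon c|<2\kappa$, every $p\neq c$ satisfies
$$|\Delta(p)-\Delta(c)|\le(p-c)^2+2\kappa^2|p_i-c_i|<\Phi_R(p).$$
Also $\Phi_J\ge0$ and $\Phi_J(c)=\Phi_R(c)=0$. So $c$ is the unique minimizer of both sums. The edge $JR'$ is symmetric.

It remains to bound the width. Assign a *kind* and a *slope* to each vertex, using the upper signs for $\alpha$ and the lower signs for $\beta$.

- All original vertices have one kind. Their slope is $-4c\pm2a$.
- A vertex $R$ or $R'$ has kind $(R,i,c_i)$ and slope $-4c\pm2a$, in terms of its own state.
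- A vertex $J$ has kind $(J,i,\epsilon)$ and slope $-2c^{(i)}\pm2(a-\epsilon c)$.

Expanding the squares shows that kind and slope determine $\alpha$, respectively $\beta$, up to an additive constant. Slopes are integers of absolute value at most $6\kappa$.

For vertices of the same kind, the sets $\Pi(X)$ are equal or disjoint. Kind, slope and an element $c$ of $\Pi(X)$ determine $a$. So a given triple of kind, slope and set $\Pi(X)$ belongs to at most $g$ original vertices, or to at most $h$ new ones.

Number the vertices of each such triple consecutively. The vertices with the same kind, slope and number form a class. There are five kinds for each index, so the width is
$$O\Bigl(g\kappa+h\sum_{i<q}\sigma_i\Bigr),$$
where $\sigma_i=O(\kappa)$ is the number of slopes that occur with index $i$.

Under the additional hypothesis, these slopes fall into $O(1)$ residue classes modulo $2^i$, because $c^{(i)}\equiv c \pmod{2^i}$. Then $\sigma_i=O(\kappa/2^i)$, and the sum is $O(\kappa)$. ∎

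We use the rearrangeability theorem of Beneš and Waksman [4]. *Every permutation of $\{0,1\}^r$ is a composition of $2r-1$ permutations that can alter only the coordinates $1,2,\dots,r,\dots,2,1$, respectively. They can be computed in $O(r2^r)$ time.*

*Proof of Theorem 4.* For $k\le21$, use Lemmas 7, 9 and 8. Otherwise, let $\kappa=2^q$ be the largest power of two with $10\kappa\le k-2$. Let $\Gamma$ be the incidence graph of the unit system from Lemma 7. It has $O(L)$ vertices.

Let $g\ge1$ be the least power of two with $g\kappa^2\ge|V(\Gamma)|$. Since $\kappa^2\le L$, we have $g=O(L/\kappa^2)$. Place the vertices at distinct points of
$$\{\text{states}\}\times\{0,\dots,g-1\}=\{0,1\}^r .$$

Split the edges of $\Gamma$ into five matchings. Each matching defines an involution of $\{0,1\}^r$, to which we apply the rearrangeability theorem. Follow one end of each edge through the $2r-1$ rounds and record only its state. In each round at most one bit of the state flips. At any time, each state holds at most $g$ edges of the matching.

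Realize each flip by one or two moves. For each matching, moves of index $i$ occur in at most four rounds. If such a move starts or ends at a given state, its edge began the round in one of the four states that agree with it outside bit $i$. Hence Lemma 13 applies with $h=O(g)$, and each edge has $O(q)$ moves.

The subdivided graph has $O(L\log k)$ vertices and a drawing of width
$$O(gq\kappa)=O(L\log k/k).$$
Lemmas 12 and 8 now give the required point. The $2(k-3)$ additional nodes are absorbed in the bound because $k\le L/k$. The classes are found by radix sorting, so the total time is $O(L\log L)$.

For the lower bound, take the system $z_1=1$, $z_2=2^rz_1$, of size $L=r+4$. Suppose that $x$ represents it and $Fx$ is integral. Then $\Lambda_P(x)$ is a single point, with two positive entries in the ratio $2^r$. Lemma 6(2) gives $2^r\le F4^{nk}$. If $F=2^{o(L)}$, this means $nk=\Omega(L)$. ∎

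**Remark (transportation polytopes).** A colour system is a three-way transportation polytope with prescribed line sums. Stop the proof before Lemma 8, with $k=\lfloor\sqrt L\rfloor$. It shows that every $Q(B,b)$ is a scaled, bijective coordinate projection of such a polytope of format $r\times r\times r$, with $r=O(\sqrt L\log L)$ and all line sums in $\{0,1,2\}$. This is a dense counterpart of the theorem of De Loera and Onn [7]. Unlike their bijection, ours does not preserve integer points.

## 10. The size of the coefficients

**Lemma 14.** Suppose that $Fx$ is integral, $\Lambda_P(x)=\{\lambda\}$, and $F\lambda_C=2^{-r}$ for some chain $C$ and some $r\ge1$. Then every integral linear description of $P$ contains a number of absolute value at least $2^r/(k+1)$.

*Proof.* For $0\le\theta<1$, put $x(\theta)=(x-\theta\chi^C)/(1-\theta)$. If $\theta\le\lambda_C$, removing weight $\theta$ from $C$ and rescaling shows that $x(\theta)\in P$. Conversely, a decomposition of $x(\theta)$ yields a decomposition of $x$ with weight at least $\theta$ on $C$. Hence $x(\theta)\in P$ exactly for $\theta\le\lambda_C$.

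Count each equation of the description as two inequalities. Some inequality $\sigma^Tx\ge\tau$ is then tight at $x(\lambda_C)$ and violated for larger $\theta$. This means
$$\sigma^Tx-\tau=\lambda_C\,(\sigma^T\chi^C-\tau)>0 .$$
The left side is a multiple of $1/F$. Therefore $\sigma^T\chi^C-\tau\ge2^r$. Since $C$ has at most $k$ arcs, the claim follows. ∎

*Proof of Theorem 5.* The upper bounds are in Lemma 6. For the lower bounds, consider the unit system
$$u_j+w_j=1,\qquad v_j+w_j=1,\qquad u_j+v_j+w_{j-1}=1\qquad(1\le j\le r),$$
with the term $w_0$ omitted. Its unique solution has $u_j=v_j=2^{-j}$. Its incidence graph consists of $r$ blocks of six vertices. Consecutive blocks are joined by one edge, and there are no other edges between blocks.

We represent this system on at most $n$ inner nodes with $r=\Omega(nk)$. For $k\le21$, Proposition 10 does so.

For $k\ge22$, let $r=g\kappa^2$ with $\kappa=2^q$. List the states by the reflected Gray code on the bits $c_0,a_0,c_1,a_1,\dots$, with $c_0$ least significant. Place $g$ consecutive blocks in each state. Only one edge joins consecutive states, and we route it by one or two moves. Each state is then involved in $O(1)$ moves of each index.

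Whenever the reflected Gray code flips a bit other than the lowest, the bit just below it is 1 and all lower bits are 0. So the states involved in moves of index $i$ fall into at most two residue classes modulo $2^i$. By Lemmas 13 and 12, we obtain a colour system with $10\kappa$ colours and at most $\gamma g\kappa$ nodes, for an absolute constant $\gamma$.

Choose $\kappa$ as the largest power of two with $10\kappa\le k-2$ and $\gamma\kappa\le n/3$. For large $n$ we have $\kappa\ge2$, and $\kappa=\Theta(k)$ because $k\le n/3$. Put $g=\lfloor n/(3\gamma\kappa)\rfloor$. Lemma 8 then uses at most $n/3+2k\le n$ inner nodes, and $r=g\kappa^2=\Omega(nk)$.

In all cases $Fx$ is integral, $\Lambda_P(x)$ is a single point, and some chain has $F\lambda_C=2^{-r}$. Lemma 14 proves (1).

For (2), use the point constructed for $P_{\rm dom}$ and the capacities $Fx$. The arcs leaving $s$ have total capacity $F$. So the maximum $k$-bounded flow is $F\lambda$. It is unique, and it gives one path the weight $2^{-r}$. ∎

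## 11. Open questions

- What is the best factor in place of $\log k$ in Theorem 4, as a function of $k$ and $L$?
- Lemma 6 does not apply to $P_{\rm path}$ and $P_{\rm walk}$. How large can their facet coefficients be?
- Our results concern separation over the whole polyhedron. How well can the most violated generalized jump inequality of [11, 18] be approximated?
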